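# Approximating Reliable Resource Allocation with Uniform Requirements Using Ordered Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the metric Reliable Resource Allocation (RRA) problem, facilities of different reliabilities are opened and connected to clients until every client has collected a required amount of reliability. Liao and Shen (2012) state that their primal-dual algorithm is a quasi-linear time 3.722-approximation when all clients have the same requirement and no single facility exceeds it. We show that this is false for their algorithm, whose ratio can grow logarithmically with the number of clients.

We then prove the guarantee for a different algorithm, with the same hypotheses, the same running time and the factor 3.72. As in the original statement, the factor is measured against the LP relaxation. The ratio analysis consists of three short lemmas and uses no factor-revealing program. Against the integer optimum, the same factor is attainable for any common requirement.

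**Keywords:** Reliable Resource Allocation, Facility Location, Approximation Algorithms, Primal-Dual Method, Greedy Augmentation.

## 1 Introduction

A client that depends on unreliable servers can protect itself by using several of them. The RRA problem of Liao and Shen (2012) asks for the cheapest way to provide this protection. Any number of facilities may be opened at a site $i$, each with cost $f_i$ and reliability $p_i$. Client $j$ pays $c_{ij}$ for each facility it uses at $i$, and the reliabilities of its facilities must add up to its requirement. With unit reliabilities and integer requirements this is Unconstrained Fault-Tolerant Resource Allocation (UFTRA). If the requirements are also 1, it is Uncapacitated Facility Location (UFL).

The main theorem of Liao and Shen concerns metric connection costs and a common requirement $r\ge\max_i p_i$. It asserts that their Accelerated Primal-Dual Algorithm comes within a factor 3.722 of every fractional solution in quasi-linear time. Their argument splits clients into virtual ports, applies inverse dual fitting, and finishes by importing the bound 1.861 on a factor-revealing program of Jain et al. (2003).

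**Related Work:** For metric UFL, Jain and Vazirani (2001) obtained the factor 3 by growing dual variables and then discarding conflicting facilities. Charikar and Guha (2005) reduced it to 1.853 by combining cost scaling with the greedy augmentation of Guha and Khuller (1999). Mahdian et al. (2006) reached 1.52, and obtained quasi-linear time by augmenting in a fixed number of passes. Recently, Hajiaghayi et al. (2026) attained the hardness threshold of about 1.463. These guarantees need metric service costs, and service costs per unit of reliability need not be metric.

The choice of a suitable order for discarding also has precedents. Charikar and Panigrahy (2004) keep the largest balls first when minimizing sums of radii. Shmoys et al. (2004) exploit an ordering of the facilities in a primal-dual algorithm for service installation costs.

The journal version (Liao & Shen 2014) adds link reliabilities to RRA. Its abstract announces the same factor, together with a reduction of a uniform special case to UFL. We have not examined its full text, and our statements about their algorithm refer to the conference version.

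**Our Contributions:** The theorem of Liao and Shen cannot be proved for the algorithm it names, because Proposition 1 refutes it. Theorem 1 establishes the same guarantee for another algorithm, under the same hypotheses and with 3.72 in place of 3.722.

The new algorithm serves each client from one site, which costs a factor of at most 2 and leaves a non-metric UFL instance. Our key observation is that the Jain–Vazirani argument still works on this instance if *the more reliable site wins every conflict*. Scaling and augmentation need no metric, and they bring the factor for this instance down to 1.86. These tools belong to the authors cited above. Our part is the counterexample and the adaptation to RRA. We prove everything that we use.

## 2 The RRA Problem

Let $\mathcal F$ be the set of sites and $\mathcal C$ the set of clients, and put $n=|\mathcal F|+|\mathcal C|$ and $m=n^2$. The costs $f_i$ and $c_{ij}$ are non-negative, and $0\le p_i\le 1$. The connection costs are metric, so

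$$c_{hj}\le c_{hl}+c_{il}+c_{ij}\qquad(h,i\in\mathcal F,\ \ j,l\in\mathcal C).\tag{1}$$

For a common requirement $r>0$, the problem is

$$\begin{array}{ll}\text{minimize}&\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\\ \text{subject to}&\sum_i p_ix_{ij}\ge r\quad\forall j\in\mathcal C\\ &0\le x_{ij}\le y_i\quad\forall i\in\mathcal F,\ j\in\mathcal C\\ &x_{ij},\,y_i\text{ integers.}\end{array}\tag{2}$$

A *fractional solution* satisfies all constraints except integrality. We assume that the instance is feasible and delete the sites with $p_i=0$, which supply nothing. We write $z^+=\max(z,0)$. Running times count arithmetic operations, comparisons and roundings.

### 2.1 The Algorithms

We first recall the algorithm of Liao and Shen. At time $t$, each unsatisfied client $j$ offers $(p_it-c_{ij})^+$ to site $i$. When the offers to $i$ total $f_i$, facilities are opened there and connected to the unsatisfied clients with $p_it\ge c_{ij}$, until one of these clients is satisfied. An unsatisfied client also connects to facilities already open at $i$ when $p_it$ reaches $c_{ij}$. Satisfied clients withdraw their offers.

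**Proposition 1.** *For every $k\ge2$ there is a metric instance with $k$ clients and $r=\max_i p_i=1$ on which the algorithm of Liao and Shen pays at least $H_k/2$ times the integer optimum, where $H_k=\sum_{j=1}^k1/j$.*

*Proof.* Take a star with centre $0$, leaves $1,\dots,k$ and edges of length 1. The centre is a site with $p_0=1$ and $f_0=k$. Leaf $j$ holds client $j$ and a site with $p_j=1/k$ and $f_j=1/j$. One facility at the centre serves everyone at total cost $2k$.

For $t\le k$ we have $p_jt\le1<2$, so no client reaches the site of another leaf. As long as the centre is closed, client $j$ is therefore satisfied at time $k/j$, by $k$ facilities at its own leaf. While the unsatisfied clients are $1,\dots,j$ we have $t\le k/j$, so their offers to the centre total at most $j(k/j-1)<k$. Hence the centre never opens, and the algorithm pays $\sum_j k/j=kH_k$. □

For $k=2000$ the ratio exceeds 3.8. The error lies in Lemma 5 of Liao and Shen (2012), whose proof uses the reliability of a site $i$ in two inequalities about another site $i'$. That step is sound when all reliabilities are equal. On our instance, with the centre as $i$ and the clients $1$ and $k$, the lemma would give $k\le3$.

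We now describe the replacement. Define

$$w_i=r/p_i,\qquad g_i=w_if_i,\qquad d_{ij}=w_ic_{ij}.$$

Thus $w_i$ is the fractional number of facilities with which site $i$ alone satisfies a client. For a nonempty set $S$ of sites, let

$$d(j,S)=\min_{i\in S}d_{ij},\qquad F(S)=\sum_{i\in S}g_i,\qquad C(S)=\sum_{j\in\mathcal C}d(j,S).$$

---

**Algorithm 1** Ordered Pruning Algorithm

**Input:** $r$ and all $f_i,\ p_i,\ c_{ij}$.
**Output:** all $y_i,\ x_{ij}$.
**Initialization:** $\sigma=0.43$, $S=\emptyset$, and all $\alpha_j,\ y_i,\ x_{ij}$ are zero.

- **Step 1 (Grow).** Raise all unfrozen $\alpha_j$ at unit rate. The *load* of site $i$ is $3\sigma\sum_{j\in\mathcal C}(\alpha_j-d_{ij})^+$, and $i$ is *tight* when its load equals $g_i$. Freeze client $j$ as soon as $\alpha_j\ge d_{ij}$ for some tight $i$, and call one such $i$ the *witness* of $j$. When all clients are frozen, put $N_i=\{j:\alpha_j>d_{ij}\}$.
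- **Step 2 (Prune).** Scan the tight sites in non-increasing order of $p_i$. Add $i$ to $S$ if $N_i$ is disjoint from $N_h$ for every $h$ already in $S$.
- **Step 3 (Augment).** For $s=0.43,0.44,\dots,0.99$, make one pass over all sites, adding a site to $S$ whenever this decreases $F(S)+sC(S)$.
- **Step 4 (Round).** Set $y_i=\lceil w_i\rceil$ for $i\in S$. For each client $j$, choose one $i\in S$ with $d_{ij}=d(j,S)$ and set $x_{ij}=\lceil w_i\rceil$.

---

**Remark 1.** *Frozen clients continue to count in the loads. The load of a tight site never grows, since any client about to increase it is frozen. Hence no load ever exceeds $g_i$.*

**Lemma 1.** *Algorithm 1 returns a feasible solution of (2) in $O(m\log m)$ time.*

*Proof.* Step 1 ends, because a client that never froze would drive the loads to infinity. Step 2 selects the first tight site it scans, so $S\ne\emptyset$. The output is feasible because $p_i\lceil w_i\rceil\ge r$.

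To run Step 1, sort the $d_{ij}$ and keep in a heap the time at which each site would become tight if its load kept its current slope. There are three kinds of event:

- The clock reaches some $d_{ij}$. This changes at most one slope or freezes $j$.
- A site becomes tight. We scan the clients for those to freeze.
- A client freezes. This changes at most $n$ slopes.

The first kind occurs at most $m$ times and the others at most $n$ times each, so Step 1 takes $O(m\log m)$ time. In Step 2 we mark the clients of the selected sets $N_h$, and in Step 3 we maintain the values $d(j,S)$. Examining a site then takes $O(n)$ time. Step 3 has 57 passes, so Steps 2–4 take $O(m)$ time. □

### 2.2 The Ordered Pruning Analysis

Fix any fractional solution $(x^*,y^*)$, with facility cost $F^*=\sum_if_iy_i^*$ and connection cost $C^*=\sum_{i,j}c_{ij}x^*_{ij}$. We compare with it only through the following form of weak duality.

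**Lemma 2.** *Let $s>0$, and let numbers $a_j\ge0$ satisfy $s\sum_j(a_j-d_{ij})^+\le g_i$ for every site $i$. Then $\sum_ja_j\le C^*+F^*/s$.*

*Proof.* We have $\sum_i x^*_{ij}/w_i\ge1$, $\ a_j\le d_{ij}+(a_j-d_{ij})^+$ and $x^*_{ij}\le y^*_i$. Therefore

$$\sum_ja_j\le\sum_{i,j}\frac{x^*_{ij}}{w_i}\,a_j\le\sum_{i,j}c_{ij}x^*_{ij}+\sum_i\frac{y_i^*}{w_i}\sum_j(a_j-d_{ij})^+\le C^*+\frac{F^*}{s}.\qquad\square$$

The next lemma is the only one that uses the metric and the pruning order.

**Lemma 3.** *After Step 2, $F(S)+\sigma C(S)\le F^*+3\sigma C^*$.*

*Proof.* Put $b_j=\sum_{h\in S}(\alpha_j-d_{hj})^+$. The sites of $S$ are tight, so $F(S)=3\sigma\sum_jb_j$. We claim that every client satisfies

$$3b_j+d(j,S)\le3\alpha_j.\tag{3}$$

If $j\in N_h$ for some $h\in S$, then this $h$ is unique, and the left side is at most $3(\alpha_j-d_{hj})+d_{hj}\le3\alpha_j$.

Otherwise $b_j=0$. Let $i$ be the witness of $j$, so that $d_{ij}\le\alpha_j$. If $i\in S$, then (3) follows. If not, Step 2 rejected $i$ because of a site $h\in S$ with $w_h\le w_i$ and a client $l\in N_h\cap N_i$. Since $i$ is tight at time $\alpha_j$, client $l$ freezes no later than $\max(\alpha_j,d_{il})$. As $\alpha_l>d_{il}$, this means $\alpha_l\le\alpha_j$. Now (1) and $w_h\le w_i$ give

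$$d_{hj}\le w_h(c_{hl}+c_{il}+c_{ij})\le d_{hl}+d_{il}+d_{ij}\le2\alpha_l+\alpha_j\le3\alpha_j,$$

which proves (3).

Summing (3) and multiplying by $\sigma$ yields $F(S)+\sigma C(S)\le3\sigma\sum_j\alpha_j$. By Remark 1, Lemma 2 applies with $a_j=\alpha_j$ and $s=3\sigma$, and it gives the stated bound. □

**Lemma 4.** *After Step 3, $F(S)+C(S)\le1.86\,(F^*+C^*)$.*

*Proof.* Consider the pass with $s=q/100$. Just after site $i$ is examined,

$$s\sum_j\bigl(d(j,S)-d_{ij}\bigr)^+\le g_i,$$

because either $i\in S$ and the left side is zero, or adding $i$ would not decrease $F(S)+sC(S)$. The inequality persists as $S$ grows. At the end of the pass, Lemma 2 with $a_j=d(j,S)$ therefore gives $C(S)\le C^*+F^*/s$.

Now follow the quantity $F(S)+sC(S)$ as $s$ moves from $0.43$ to $1$. By Lemma 3 it starts at no more than $F^*+1.29\,C^*$. A pass never increases it. Raising $s$ by $1/100$ after the pass with $s=q/100$ adds $C(S)/100\le C^*/100+F^*/q$. Its final value thus satisfies

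$$F(S)+C(S)\le\Bigl(1+\sum_{q=43}^{99}\frac1q\Bigr)F^*+(1.29+0.57)\,C^*.$$

The sum is at most $\ln(99/42)<0.86$. □

Step 4 multiplies each term of $F(S)+C(S)$ by some factor $\lceil w_i\rceil/w_i$. If $r\ge\max_ip_i$, then $w_i\ge1$ and this factor is at most 2. Together with Lemmas 1 and 4, this proves the main result.

**Theorem 1.** *For metric RRA with a common requirement $r\ge\max_ip_i$, Algorithm 1 runs in $O(m\log m)$ time and returns a feasible solution whose cost is at most $3.72$ times that of any fractional solution.*

When $p_i=1$ and $r$ is an integer, every $w_i$ is an integer and Step 4 loses nothing. This recovers the UFTRA guarantee of Liao and Shen with a smaller factor.

**Corollary 1.** *For metric UFTRA with a common requirement, Algorithm 1 is a $1.86$-approximation running in $O(m\log m)$ time.*

## 3 Discussions

The hypothesis $r\ge\max_ip_i$ is used only to bound the loss in Step 4, and Liao and Shen asked what can be achieved without it. No constant factor is then possible against fractional solutions. With one client, one site, $p_1=f_1=1$, zero connection cost and $r<1$, the fractional optimum is $r$ and the integer optimum is 1. Against the integer optimum, however, the usual truncation for covering programs removes the hypothesis.

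**Corollary 2.** *For metric RRA with any common requirement $r>0$, a solution of cost at most $3.72$ times the integer optimum can be found in $O(m\log m)$ time.*

*Proof.* Replace each $p_i$ by $\min(p_i,r)$. A client connected to a facility with $p_i>r$ is satisfied both before and after this change, so the integer solutions of (2) are unchanged. Apply Theorem 1. □

The constants in Algorithm 1 come from balancing $1+2\sigma$ against $1+\ln(1/\sigma)$, as in Charikar and Guha (2005). Steps of $1/100$ are fine enough to get below 3.722. Our argument does rely on the requirement being common to all clients, since this is what makes $w_i$ depend on the site alone. We make no claim for unequal requirements.
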